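# The resource-pair relaxation with release times and deadlines is as hard as linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for the Resource Constrained Project Scheduling Problem (RCPSP) can be obtained by keeping two resources and letting tasks be split, with each task using the resources in a fixed proportion. With release times alone, this relaxation is solved by a greedy geometric algorithm. This paper shows that with both release times and deadlines it is as hard as general linear programming. Every rational polytope in the unit cube is, up to an affine isomorphism, the set of fractional schedules of a two-resource instance of nearly linear size. Moreover, the relaxation with arbitrary demands has a strongly polynomial algorithm if and only if linear programming has one. The first result is part of a dichotomy for unit-time tasks, valid for every fixed finite set of pairwise non-proportional demand vectors that contains the unit vectors. Either the problem and its relaxation reduce to shortest paths, or the problem is NP-complete and its relaxation is as hard as linear programming. The same method shows that scheduling unit-time multiprocessor tasks within time windows is NP-complete on three processors, dedicated or parallel.

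## 1. Introduction

Destructive lower bounds for the RCPSP fix a horizon $T$, replace the precedence relations by release times and deadlines, and try to prove that no schedule exists. This paper studies the resulting feasibility problem for unit-time tasks.

There are $d$ renewable resources and time slots $1,\dots,T$. The input lists a capacity vector $c(t)\in\mathbb Z_{\ge0}^d$ for every slot. Identical tasks are bundled into $n$ *jobs*. Job $j$ has the following data:

- $p_j$, the number of its unit-time tasks;
- $a_j\in\mathbb Z_{\ge 0}^d\setminus\{0\}$, the demand vector of each task, also called the *type* of the job;
- $W_j$, its window, which is the interval of slots between its release time and its deadline.

A *fractional schedule* consists of amounts $x_{jt}\ge0$, $t\in W_j$, such that

$$\sum_{t\in W_j}x_{jt}=p_j\ \text{ for every } j,\qquad \sum_{j:\,t\in W_j}x_{jt}\,a_j\le c(t)\ \text{ for every } t. \tag{1}$$

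A *schedule* is an integer solution of (1). Non-integer start times would not help, since rounding all start times down preserves feasibility.

For one resource, the earliest deadline rule decides (1). Arkhipov, Battaïa and Lazarev (2019) treat two resources with release times. Their geometric sweep maximizes the cumulated consumption of both resources at every moment, so it decides (1) when all deadlines are equal. For different deadlines, they combine a forward and a backward sweep into a necessary condition. It is natural to ask whether an algorithm of this kind can solve the resource-pair relaxation exactly.

We show that such an algorithm would be a general linear programming solver. Call a demand vector *mixed* if it has at least two positive coordinates. The results are as follows.

1. Fix a finite set of pairwise non-proportional demand vectors that contains the unit vectors. If no resource is used by two mixed vectors, both versions of (1) reduce to shortest paths. Otherwise, even with fixed constant capacities, the integer version is NP-complete and the fractional version is as hard as linear programming under nearly linear-time reductions (Theorems 1 and 2). Two resources of capacity 2 and four demand vectors suffice.
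2. With two resources and arbitrary demands, the fractional version has a strongly polynomial algorithm if and only if linear programming has one (Theorem 3). The existence of the latter is the rational-number form of the ninth problem of Smale (1998).
3. Scheduling unit-time multiprocessor tasks within time windows is NP-complete on every fixed number $m\ge3$ of dedicated or parallel processors (Corollary 1 and Theorem 4). Both problems are polynomial for $m=2$.

Section 2 reviews related work. Section 3 presents the reduction, and Section 4 applies it to multiprocessor tasks. Section 5 concludes.

## 2. Previous research

Four lines of work are close to these results.

*1. Relaxations with time windows.* Preemptive feasibility for one resource is characterized by interval conditions and network flows (Horn, 1974). Its fully elastic form is a standard test for cumulative problems (Baptiste, Le Pape, & Nuijten, 1999). The extension to pairs of resources considered here is that of Arkhipov et al. (2019). Preemptive multiprocessor tasks with release times have been treated by linear programming (Bianco, Błażewicz, Dell'Olmo, & Drozdowski, 1997).

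*2. Unit-time tasks of few types.* Unit-time problems are NP-hard when the demands are unrestricted (Garey & Johnson, 1975) or the number of dedicated processors is part of the input (Hoogeveen, van de Velde, & Veltman, 1994). Many become polynomial when the number of task types is fixed (Błażewicz & Ecker, 1983; Brucker & Krämer, 1996).

With both release times and deadlines, Baptiste and Schieber (2003) solved the case where each task needs one processor or all of them. Dürr and Hurand (2011) reduced that case to shortest paths, and the easy half of Theorem 1 is a direct adaptation of their argument. We know of no earlier classification for a fixed number $m\ge3$ of processors. A hardness result in a related model, with one machine and two non-unit task lengths, is due to Elffers and de Weerdt (2014).

*3. Problems as hard as linear programming.* Itai (1978) reduced linear programming to two-commodity flow. Ding, Kyng and Zhang (2022) made this reduction nearly linear and stable under small errors, and left its strongly polynomial version open. Universality theorems are also known for three-way transportation polytopes (De Loera & Onn, 2006) and the local marginal polytope (Průša & Werner, 2015). Lemma 1 uses the binary expansion technique of this literature.

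These reductions can choose a graph, or a pattern of permitted variables, to suit the linear program. In (1), a job may use every slot of an interval, and in Theorem 1 there are at most five types. The new part of the proof shows how to transmit many variables past one another under these restrictions.

*4. Strongly polynomial algorithms.* For a fixed set of demand vectors, (1) has a matrix with bounded entries and can be solved in strongly polynomial time (Tardos, 1986). This is why Theorem 3 allows arbitrary demands.

## 3. A reduction from linear programming to scheduling

Two decision problems are considered.

**Problem 1.** Does the given instance have a schedule?

**Problem 2.** Does the given instance have a fractional schedule?

The reduction starts from an integer system $M\xi=b$ in $k$ variables. Let $\nu_h$ be the number of nonzero entries in row $h$ of $(M\,|\,b)$, and let $\ell_h$ be the bit length of their largest absolute value. Zero rows are deleted. The *size* of the system is $L=k+\sum_h\nu_h\ell_h$, and we assume $L\ge2$. Put

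$$P=\{\xi\in[0,1]^k: M\xi=b\}.$$

The reduction consists of three procedures.

**Procedure 1.** The system is rewritten as three families of sum constraints, with disjoint sets of variables in each family.

**Procedure 2.** The first half of the horizon is built. Jobs with nested windows act as three stacks that carry the variables. The variables are sorted until those of each constraint are consecutive, and one job then enforces their sum.

**Procedure 3.** The construction is reflected in time. A system of prices shows that every job can use only the slots intended for it.

Procedure 3 is analysed before Procedure 2, because it determines what Procedure 2 has to deliver.

### 3.1. Procedure 1: pre-processing

**Lemma 1.** *In time $O(L)$ one can construct a system*

$$z\in[0,1]^N,\qquad \sum_{i\in S}z_i=b_S\quad(S\in\mathcal S_1\cup\mathcal S_2\cup\mathcal S_3) \tag{2}$$

*with the following properties. The number of variables is $N=O(L)$. The sets in each family $\mathcal S_r$ are pairwise disjoint. Each $b_S$ is an integer between $0$ and $|S|$. Projection onto $k$ of the variables maps the solution set bijectively onto $P$.*

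**Proof.** Add a variable fixed to 1 and use it to move $b$ to the left-hand side. After division by $2^{\ell_h}$, row $h$ is a signed sum of terms $2^{-r}\xi_i$ with $1\le r\le\ell_h$.

The relation $w=v/2$ is expressed, with auxiliary variables in $[0,1]$, by

$$v+\bar v=1,\qquad w+\bar w=1,\qquad w'+\bar w=1,\qquad w+w'+\bar v=1.$$

A chain of $\ell_h$ such steps for each nonzero entry provides a variable for every term. Replace every negative term $-w$ by $\bar w-1$. All equations now have the form in (2), and there are $O(L)$ occurrences of variables.

Finally, give the occurrences of a variable separate copies $z^1,z^2,\dots$. Link them through new variables $y^r$ by

$$z^r+y^r=1,\qquad y^r+z^{r+1}=1.$$

The earlier equations form $\mathcal S_1$, and the two kinds of links form $\mathcal S_2$ and $\mathcal S_3$. Every new variable is an affine function of $\xi$ with values in $[0,1]$. □

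If the equations already have the form in (2), only the last step is needed. That step preserves integer points.

### 3.2. Procedure 3: reflection and prices

A *layout* consists of slots $1,\dots,\tau$ and a set of jobs. Job $j$ has a type $a_j$ and integer coefficients $\lambda_{jt}$. These are nonzero exactly on a nonempty set $B_j$, whose slots are said to be *marked* by $j$. Write $\lambda^+=\max(\lambda,0)$ and $\lambda^-=\max(-\lambda,0)$. There are two kinds of jobs.

- A *closed* job has the range $I_j=[\min B_j,\max B_j]$ and an integer $\beta_j$ with $-\sum_t\lambda_{jt}^-\le\beta_j\le\sum_t\lambda_{jt}^+$.
- An *open* job has the range $I_j=[\min B_j,\tau]$.

The layout is *valid* if the following two conditions hold.

**(L1)** For every slot $t$ we have $\sum_j\lambda_{jt}a_j=0$. This relation is nonzero and, up to scaling, it is the only linear relation among the types of the jobs that mark $t$.

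**(L2)** There are price vectors $\pi_1,\dots,\pi_\tau\in\mathbb R^d$ such that, for every job $j$, the minimum $\theta_j$ of $\pi_t\cdot a_j$ over $t\in I_j$ is attained exactly on $B_j$.

Define

$$Z=\Big\{z\in[0,1]^\tau:\ \sum_t\lambda_{jt}z_t=\beta_j\text{ for every closed job }j\Big\}.$$

The *reflected instance* has $T=2\tau$ slots. Write $t^*=2\tau+1-t$, and set

$$c(t)=c(t^*)=\sum_j\lambda_{jt}^+a_j=\sum_j\lambda_{jt}^-a_j .$$

A closed job gives two jobs $j$ and $j^*$ of the same type, with windows $I_j$ and $I_j^*$ and with

$$p_j=\sum_t\lambda_{jt}^-+\beta_j,\qquad p_{j^*}=\sum_t\lambda_{jt}^+-\beta_j.$$

An open job gives a single job $j=j^*$, with window $I_j\cup I_j^*$ and $p_j=\sum_t|\lambda_{jt}|$. The prices are not part of the instance.

**Lemma 2.** *For a valid layout, the fractional schedules of the reflected instance are exactly*

$$x_{jt}=\lambda_{jt}^-+\lambda_{jt}z_t,\qquad x_{j^*t^*}=\lambda_{jt}^+-\lambda_{jt}z'_t\qquad(t\in I_j), \tag{3}$$

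*where $z,z'\in Z$ and $\sum_t\lambda_{jt}(z_t-z'_t)=0$ for every open job $j$. The pair $(z,z')$ is determined by the schedule.*

**Proof.** Job $j$ of the layout contributes $\Lambda_j=\sum_t|\lambda_{jt}|$ tasks in total. Also, $c(t)+c(t^*)=\sum_j|\lambda_{jt}|a_j$. Hence the total demand equals the total capacity, and every fractional schedule fills every slot exactly.

Put $\pi_{t^*}=\pi_t$ and $\theta_{j^*}=\theta_j$. By (L2),

$$\sum_{t=1}^{T}\pi_t\cdot c(t)=\sum_j\sum_{t\in B_j}|\lambda_{jt}|\,\pi_t\cdot a_j=\sum_j\Lambda_j\theta_j .$$

With sums now taken over the jobs and slots of the reflected instance, this gives

$$\sum_{j,t}x_{jt}\,(\pi_t\cdot a_j-\theta_j)=\sum_t\pi_t\cdot\Big(\sum_jx_{jt}a_j-c(t)\Big). \tag{4}$$

The right-hand side is zero, and every term on the left is nonnegative. Thus each job uses only its marked slots or their reflections.

Slot $t\le\tau$ is filled exactly, so the numbers $x_{jt}-\lambda_{jt}^-$ form a linear relation among the types that mark it. By (L1), they equal $\lambda_{jt}z_t$ for a unique $z_t$. The types are nonnegative and nonzero, so the coefficients $\lambda_{jt}$ take both signs. Hence the amounts are nonnegative exactly when $0\le z_t\le1$. The same argument applies to $t^*$, which proves (3).

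The requirements $\sum_tx_{jt}=p_j$ now become the stated equations on $z$ and $z'$. Conversely, any such pair defines a solution of (1) through (3). □

The next lemma gives a local test for (L2). A job *starts* at $\min B_j$ and is *pending* at all later slots of its range. It is *resumed* at $t$ if it is pending at $t$ and marks $t$. A type is called pending or resumed if one of its jobs is. A vector $g$ is *positive on* a type $e$ if $g\cdot e>0$, and similarly for negative and zero.

**Lemma 3.** *Suppose that each slot is marked by at most one job of each type, and that a resumed job is always the most recently started pending job of its type. Suppose also that every slot $t\ge2$ falls under one of the following cases.*

*(a) No job is resumed.*

*(b) One job is resumed, of type $e$. Some vector $g$ is negative on $e$ and positive on the other pending types.*

*(c) Two jobs are resumed, of types $e$ and $f$. The second marks slot $t-1$ and the first does not. Some vector $g$ is negative on $e$, zero on $f$ and positive on the other pending types.*

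*Then (L2) holds.*

**Proof.** We construct the prices in order, beginning with $\pi_1=0$. When job $j$ starts at slot $s$, set $\theta_j=\pi_s\cdot a_j$. We maintain that $\pi_t\cdot a_j\ge\theta_j$ for $t\in I_j$, with equality exactly for $t\in B_j$.

If $j'$ starts while a job $j$ of the same type is pending, then $j$ does not mark that slot, so $\theta_{j'}>\theta_j$. It therefore suffices to find an increment $q=\pi_t-\pi_{t-1}$ with two properties:

- $q$ is positive on every pending type that is not resumed;
- $q\cdot a_j=-\delta_j$ for every resumed job $j$, where $\delta_j=\pi_{t-1}\cdot a_j-\theta_j\ge0$.

In case (a), take the all-ones vector $q=\mathbf 1$. In the other cases, scale $g$ so that $g\cdot e=-1$, and let $\delta$ be the value $\delta_j$ of the resumed job of type $e$. In case (b), take

$$q=(\delta+1)g+\frac{\mathbf 1}{\mathbf 1\cdot e}.$$

In case (c), we have $\delta>0$, while $\delta_j=0$ for the job of type $f$. Take $q=\delta g$. □

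### 3.3. Inner cycle: moving the variables between stacks

Let $\mathcal A$ be a fixed finite set of pairwise non-proportional demand vectors that contains all unit vectors. We denote the unit vector of resource $X$ by $e_X$. A *circuit* is a linear relation whose types form a minimal dependent set. Every circuit satisfies (L1).

**Lemma 4.** *Suppose that two mixed vectors of $\mathcal A$ use a common resource. Then, after restriction to two or three resources, one can select at most five nonzero types, including four distinct types $H,F,G,K$, with the following properties.*

1. *There is a circuit $\rho$ that involves $H,F,K$ but not $G$, and a circuit $\sigma$ that involves $H,G$ but not $F$.*
2. *Some vector $g_H$ is negative on $H$, zero on $K$ and positive on the other selected types.*
3. *Some vector $g_F$ is negative on $F$ and positive on the other selected types.*
4. *Some vector $g_G$ is negative on $G$ and positive on the other selected types, except possibly $F$.*

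**Proof.** Let $A$ and $B$ be the two mixed vectors, and let $\omega$ be sufficiently large. The selected types are $A$, $B$ and the unit vectors of the retained resources.

*Case 1.* Both vectors use resources $X$ and $Y$, and they are not proportional on this pair. Retain $X,Y$. Name the two vectors $G$ and $K$ so that $G_Y/G_X<K_Y/K_X$, and put $F=e_X$, $H=e_Y$. Take $\rho$ on $\{H,F,K\}$ and $\sigma$ on $\{H,G,K\}$. For a number $\mu$ strictly between the two slopes, take

$$g_H=(K_Y,-K_X),\qquad g_F=(-1,\omega),\qquad g_G=(-\mu,1).$$

If Case 1 does not apply, $A$ and $B$ are proportional on their common resources. Their supports must then differ. We may assume that $B$ uses a resource $V$ that $A$ does not use.

*Case 2.* The vector $A$ uses a resource $X$ that $B$ does not use. Retain $X,Y,V$, where $Y$ is a common resource. Put $H=e_Y$, $F=e_X$, $G=e_V$ and $K=A$. Take $\rho$ on $\{H,F,K\}$, $\sigma$ on $\{H,G,B\}$, and

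$$g_H=(A_Y,-A_X,\omega),\qquad g_F=(-1,\omega,\omega),\qquad g_G=(\omega,\omega,-1).$$

*Case 3.* Every resource used by $A$ is used by $B$. Retain $X,Y,V$, where $A$ uses $X$ and $Y$. On these resources, $B$ is a positive combination of $A$ and $e_V$. Put $H=e_V$, $F=e_X$, $G=A$ and $K=B$. Take $\rho$ on $\{H,F,K,e_Y\}$, $\sigma$ on $\{H,G,K\}$, and

$$g_H=(B_V,B_V,-B_X-B_Y),\qquad g_F=(-1,\omega,\omega),\qquad g_G=(-\omega,1,\omega^2).$$

In each case the required signs follow by substitution. □

Scale $\rho$ and $\sigma$ so that they have the same coefficient at $H$, and so that all their coefficients together are integers with greatest common divisor 1.

We now describe the parts of a layout for (2). Every slot belongs to one variable and uses one of the relations $\pm\rho,\pm\sigma$. It is marked by one job of each type in that relation, with the corresponding coefficient. **Unless stated otherwise, such a job is a new open job that marks only this slot.**

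Variables are transported by *carriers*. A carrier is a closed job that marks two slots with opposite coefficients and has $\beta_j=0$. Its equation says that the two slots have the same value of $z$.

**Creation.** For each variable, append a slot with relation $-\sigma$ and start an $H$-carrier there. The *list* is the order of the variables given by their current $H$-carriers, from the most recently started to the earliest.

**Round.** Assign each variable to $F$ or to $G$, and perform three phases.

1. Go through the list in order. For each variable, append a slot in which its $H$-carrier ends. If the variable is assigned to $F$, use $\rho$ and start an $F$-carrier. Otherwise use $\sigma$ and start a $G$-carrier.
2. Go through the variables assigned to $F$ in reverse order. For each, append a slot with relation $-\rho$, end its $F$-carrier and start an $H$-carrier.
3. Do the same for the variables assigned to $G$, using $-\sigma$.

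Every carrier receives opposite coefficients at its two ends. The new list consists of the variables assigned to $G$, followed by those assigned to $F$. Both parts keep their old order.

**Checking round.** Suppose that each set of a family $\mathcal S_r$ is consecutive in the list. Perform a round with all variables assigned to $F$, with one change. In phase 1, the slots of the variables of a set $S$ share one closed $K$-job. Its value is $\beta_j=\rho_Kb_S$, where $\rho_K$ is the coefficient of $K$ in $\rho$. The equation of this job is $\sum_{i\in S}z_i=b_S$.

### 3.4. Main cycle: the dichotomy

Procedure 2 begins with the creation slots and then treats the families $\mathcal S_1,\mathcal S_2,\mathcal S_3$ in turn.

For a given family, the key of a variable is the index of the set that contains it, or 0 if there is none. Perform one round for each bit of the keys, starting from the least significant bit. Variables with bit 0 are assigned to $G$ and the others to $F$. This is a radix sort, so each set is consecutive after $\lceil\log_2(N+1)\rceil$ rounds. A checking round follows.

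After the last family, the unfinished $H$-carriers are declared open.

**Lemma 5.** *The layout produced by Procedure 2 is valid.*

**Proof.** Condition (L1) holds because all relations are circuits. We verify the assumptions of Lemma 3.

Carriers of each type end in the reverse order of their start. By property 1 of Lemma 4, there are no open $F$-jobs, and open $G$-jobs start only during creation, before every $G$-carrier. The open $H$-jobs start after all $H$-carriers have ended. A closed $K$-job marks consecutive slots, so no other $K$-job starts while it is pending. Thus every resumed job is the most recent pending job of its type.

The slots fall under the following cases.

- Creation slots fall under (a).
- A slot of phase 1 that resumes a $K$-job falls under (c), with $g_H$.
- The other slots of phase 1 fall under (b), with $g_H+\varepsilon\mathbf 1$ for a small $\varepsilon>0$.
- Slots of phase 2 fall under (b), with $g_F$.
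- Slots of phase 3 fall under (b), with $g_G$, because no $F$-job is pending in that phase. □

**Theorem 1.** *Let $\mathcal A$ be a fixed finite set of pairwise non-proportional demand vectors that contains all unit vectors. Consider instances with types in $\mathcal A$.*

*(i) If no resource is used by two mixed vectors of $\mathcal A$, Problems 1 and 2 can be decided by shortest paths in $O(n+T^3)$ arithmetic operations.*

*(ii) Otherwise there is a capacity vector $c$, depending only on $\mathcal A$, with the following property. From any integer system of size $L$ one can construct, in time $O(L\log L)$, an instance whose set of fractional schedules is affinely isomorphic to $P$. It has capacity $c$ in every slot and $O(L\log L)$ slots and tasks. Moreover, Problem 1 with this constant capacity is strongly NP-complete.*

**Proof.** (i) The instance splits into independent parts: one for the support of each mixed vector, and one for each remaining resource. For an interval $I$ of slots, let $c_X(I)$ be the total capacity of resource $X$ in $I$. Let $w_e(I)$ be the number of tasks of type $e$ whose windows lie in $I$. By Hall's theorem, a remaining resource $X$ is feasible exactly when $w_{e_X}(I)\le c_X(I)$ for all $I$.

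Consider a mixed vector $a$. Let $y_t$ be the amount of type $a$ placed in slots $1,\dots,t$. For each interval $I=\{s+1,\dots,t\}$, a fractional schedule must satisfy

$$w_a(I)\ \le\ y_t-y_s\ \le\ \min_{X:\,a_X>0}\frac{c_X(I)-w_{e_X}(I)}{a_X}. \tag{5}$$

Conversely, let $y$ satisfy (5). The intervals of length one show that the amounts $y_t-y_{t-1}$ and the residual capacities are nonnegative. Hall's theorem, applied to each type separately, then places all jobs.

For Problem 1, round the upper bounds down. In both cases we obtain difference constraints on $T+1$ variables. Their bounds can be computed in $O(n+T^2)$ operations, and the Bellman–Ford algorithm solves them in $O(T^3)$ operations. Integer bounds give an integer solution, and hence an integer schedule.

(ii) Apply Procedures 1–3. There are $O(\log N)$ rounds of $2N$ slots each, and the coefficients are bounded by a constant. This gives the stated size and running time.

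By the carrier equations, a point of $Z$ has the same value on all slots of a variable. The closed $K$-jobs impose (2). Hence $Z$ is affinely isomorphic to $P$, by Lemma 1. Every creation slot is marked by an open $G$-job that marks no other slot. The conditions of Lemma 2 therefore hold exactly when $z'=z\in Z$. This proves the isomorphism.

On the retained resources, only two capacity vectors occur, those of $\rho$ and $\sigma$. Let $c$ be their coordinatewise maximum. Raise each slot to capacity $c$ and fill the added capacity with unit-vector tasks whose window is that slot. Every selected type uses a retained resource, so its amount in a slot is bounded by a constant. A sufficiently large constant capacity therefore makes the other resources irrelevant.

For NP-hardness, use positive one-in-three satisfiability (Schaefer, 1978; Garey & Johnson, 1979). This NP-complete problem asks for a 0–1 solution of a system of equations $\xi_i+\xi_{i'}+\xi_{i''}=1$. Apply only the last step of Lemma 1, and continue as above.

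A 0–1 solution gives integer amounts in (3). Conversely, suppose that the amounts are integers. Each variable has a slot with relation $\pm\rho$ and a slot with relation $\pm\sigma$. Its value times any coefficient of $\rho$ or $\sigma$ is therefore an integer. These coefficients have greatest common divisor 1, so the value is an integer. All numbers in the instance are polynomially bounded, and membership in NP is clear. □

For example, take two resources and

$$F=(1,0),\qquad G=(2,1),\qquad K=(1,1),\qquad H=(0,1).$$

Then $\rho=K-H-F$, $\sigma=2K-H-G$ and $c=(2,2)$. Without the type $(2,1)$, part (i) applies.

### 3.5. Exact and approximate algorithms

**Theorem 2.** *Let $\mathcal A$ and $c$ be as in Theorem 1(ii).*

*(i) Suppose that Problem 2 for $\mathcal A$ and $c$ can be decided in time $O(s^\gamma)$, where $s$ is the number of tasks and slots and $\gamma\ge1$. Then feasibility of any integer system $M\xi=b$, $\xi\ge0$, of size $L$ can be decided in time $O((L\log L)^\gamma)$.*

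*(ii) In the instance of Theorem 1(ii), let $x\ge0$ complete every job within its window and exceed no capacity by more than $\varepsilon$. Then one can read off from $x$ a point $\xi\in[0,1]^k$ with $|(M\xi-b)_h|\le L^{C}2^{\ell_h}\varepsilon$ for all $h$. The constant $C$ depends only on $\mathcal A$.*

**Proof.** (i) Every minor of $(M\,|\,b)$ has absolute value at most $\prod_h\nu_h2^{\ell_h}\le2^{2L}$. By Cramer's rule, a feasible system has a solution with coordinates at most $2^{2L}$. Feasibility is thus equivalent to that of

$$M\xi=b\,y_{2L},\qquad y_0=1,\qquad 2y_{r+1}=y_r\quad(0\le r<2L),$$

with all variables in $[0,1]$. This system has size $O(L)$, and Theorem 1 applies.

(ii) We first bound the prices constructed in Lemma 3. They use a fixed finite list of vectors $g$. Within one phase, all resumed carriers have the same type and started before the phase. The values $\delta$ therefore telescope, and their sum is at most a constant times the largest earlier price norm. One phase multiplies this norm by at most a constant and adds $O(N)$. There are $O(\log N)$ phases, so all prices have norm $L^{O(1)}$.

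Next we bound the price gaps. In cases (a) and (b), each pending type that is not resumed rises in price by at least a positive constant. Every $H$-carrier starts in one of these cases, so the values $\theta_j$ of consecutive $H$-carriers in the list differ by at least that constant. This bounds $\delta$ from below in case (c). Thus, in all three cases, pending types that are not resumed rise by at least some constant $\kappa>0$. Two pending jobs of one type then have values $\theta_j$ at least $\kappa$ apart. It follows that

$$\pi_t\cdot a_j-\theta_j\ge\kappa\qquad\text{for } t\in I_j\setminus B_j.$$

Write $\eta$ for quantities bounded by $L^{O(1)}\varepsilon$. Total demand equals total capacity on the retained resources, so every load on them is within $T\varepsilon$ of the capacity. Identity (4) still holds. It shows that the total amount placed outside the marked slots and their reflections is at most $\eta$.

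Only the circuits $\pm\rho,\pm\sigma$ occur. Hence the amounts in each slot $t\le\tau$ are within $\eta$ of (3) for some $z_t\in[0,1]$. Such a $z_t$ is obtained by solving (3) for one job and truncating to $[0,1]$. All equations of closed jobs then hold up to $\eta$, and so do the equations (2) for the values in the creation slots. Finally, row $h$ of the original system, divided by $2^{\ell_h}$, is a combination of the equations (2) with polynomially bounded coefficients. □

### 3.6. Two resources with arbitrary demands

An algorithm is *strongly polynomial* if its number of arithmetic operations is polynomial in the number of input integers, and all intermediate numbers have polynomial bit length. Capacities are listed slot by slot, so any operation count polynomial in $n$ and $T$ is allowed. The operation count of Arkhipov et al. (2019) has this form.

**Theorem 3.** *Problem 2 with two resources, constant capacities, $p_j=1$ and arbitrary integer demands has a strongly polynomial algorithm if and only if linear programming has one.*

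**Proof.** System (1) is a linear program of dimension polynomial in $n$ and $T$, which gives one direction.

For the converse, it suffices to decide integer systems $M\xi=b$, $\xi\ge0$. Indeed, by duality, optimization amounts to solving such systems. A decision algorithm finds a solution by trying to set the variables to zero one at a time and then solving the remaining equations. Gaussian elimination is strongly polynomial (Edmonds, 1967).

By Cramer's rule, we may require

$$\xi_i\le U=\prod_h\Big(1+|b_h|+\sum_{i'}|M_{hi'}|\Big).$$

Substitute $\xi=Uz$. Add complementary variables with $z_i+\bar z_i=1$, and also add the sum of these equations, whose coefficients are all 1. Let the resulting system have $m$ rows and coefficients of absolute value at most $\mu$. To row $h$, add $(m+1-h)(2\mu+2)$ times the all-ones equation. After renaming, we have an equivalent system $Mz=b$, with variables in $[0,1]$, such that

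$$M_{1i}>M_{2i}>\dots>M_{mi}>1\quad\text{for every }i.$$

We may assume $0\le b_h\le\sum_iM_{hi}$, since otherwise the system is infeasible. Put $M_{0i}=M_{1i}+1$ and $M_{m+1,i}=1$.

Use the types

$$F=(1,0),\qquad H=(0,1),\qquad K=(1,1),\qquad A_{hi}=(M_{hi},M_{h+1,i})\quad(0\le h\le m).$$

Create variable $i$ in a slot with relation $M_{0i}F+M_{1i}H-A_{0i}$, where its $H$-carrier starts. Then perform one checking round for each row $h$. The two slots of variable $i$ in this round use

$$M_{hi}(K-H-F)\ \text{ in phase 1},\qquad M_{hi}F+M_{h+1,i}H-A_{hi}\ \text{ in phase 2}.$$

All slots of phase 1 share one closed $K$-job with $\beta_j=b_h$. As before, the last $H$-carriers are declared open.

Every carrier has opposite coefficients at its ends, and the $K$-job of round $h$ imposes $\sum_iM_{hi}z_i=b_h$. The vector $g_H=(1,-1)$ is negative on $H$, zero on $K$, and positive on $F$ and all $A_{hi}$. For large $\omega$, the vector $g_F=(-1,\omega)$ is negative on $F$ and positive on all other types. The open $F$-jobs start before all $F$-carriers. Hence Lemma 3 applies as in the proof of Lemma 5. By Lemma 2, the reflected instance is feasible exactly when the system is.

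Replace each job with $p_j>0$ by one task of demand $p_ja_j$. This does not affect fractional feasibility. Make the capacities constant by adding tasks with one-slot windows. The construction uses polynomially many arithmetic operations on integers of polynomial bit length. □

## 4. Applications to multiprocessor tasks

A task on *dedicated* processors needs a specified set of processors at the same time. A task on *parallel* processors needs a specified number of them, called its size.

### 4.1. Dedicated processors

**Corollary 1.** *For every fixed $m\ge3$, it is strongly NP-complete to decide whether unit-time tasks with integer release times and deadlines can be scheduled on $m$ dedicated processors. This holds even if each task needs one processor or one of the pairs $\{1,2\}$ and $\{2,3\}$. With preemption at arbitrary moments, the problem is as hard as linear programming in the sense of Theorem 2(i).*

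**Proof.** Apply Case 2 of Lemma 4 to $(1,1,0)$ and $(0,1,1)$. All coefficients are $\pm1$ and $c=(1,1,1)$, so Theorem 1 gives the first statement.

A preemptive schedule gives a solution of (1). Conversely, a solution of (1) can be realized slot by slot. Run the work for $\{1,2\}$ at the beginning of the slot and the work for $\{2,3\}$ at its end. Place the one-processor work in the remaining time. □

For $m=2$ there is only one mixed vector, and Theorem 1(i) applies.

### 4.2. Parallel processors

Parallel processors form a single resource, so Theorem 1(ii) does not apply directly. On three processors, however, at most one task of size 2 or 3 fits in a slot. This condition will serve as a second resource. The reduction starts from an auxiliary problem.

**Problem 3.** Binary variables $z_1,\dots,z_N$ are arranged in a row. Some disjoint pairs of neighbours, including $(z_1,z_2)$, are *tied* and must be equal. Equations $\sum_{i\in I}z_i=b_I$ are given for some intervals $I$. Is there a solution?

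**Lemma 6.** *Problem 3 is NP-hard.*

**Proof.** We first encode positive one-in-three satisfiability by an integer potential $\varphi$ on a digraph with root $o$, where $\varphi(o)=0$. The potential must increase by 0 or 1 along a *single* arc, and by 0 or 2 along a *double* arc. It must equal 2 at each *target* vertex.

Each Boolean variable $y$ has a vertex $v_y$ and a double arc $o\to v_y$. Its value is $\varphi(v_y)/2$.

To *add* $y$ to a vertex $u$, create vertices $u',w',w$ with

- single arcs $o\to u'\to u$ and $v_y\to w'\to w$;
- double arcs $u'\to w'$ and $u\to w$.

The increases along $o\to v_y$, $u'\to w'$ and $u\to w$ are even, and consecutive ones differ by at most 1. They are therefore equal, so $\varphi(w)=\varphi(u)+\varphi(v_y)$.

For a clause $\{y_1,y_2,y_3\}$, add $y_2$ to $v_{y_1}$, add $y_3$ to the result, and make the last vertex a target. A potential then gives a satisfying assignment. Conversely, a satisfying assignment gives a potential with values in $\{0,1,2\}$, by taking $\varphi(u')=\varphi(u)/2$ and $\varphi(w')=\varphi(u')+\varphi(v_y)$.

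Now list the arcs, beginning with an arc $o\to v_y$. Represent a single arc by one variable and a double arc by a tied pair. Put four further variables between consecutive arcs. For the $r$-th arc, the position just before its variables stands for its tail, and the position just after them stands for its head. The *value* of either position is the sum of all earlier variables minus $2(r-1)$.

Require that positions standing for the same vertex have equal values, and that positions of targets have value 2. These conditions are interval equations, and any solution gives a potential. Conversely, a potential with values in $\{0,1,2\}$ gives a solution. The four variables between two arcs must sum to 2 plus a difference of two potentials, and this number lies between 0 and 4. □

**Theorem 4.** *For every fixed $m\ge3$, it is strongly NP-complete to decide whether unit-time tasks of sizes 1, 2 and 3, with integer release times and deadlines, can be scheduled on $m$ parallel processors.*

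**Proof.** Membership in NP is clear. It suffices to treat $m=3$, because further processors can be occupied by tasks with one-slot windows. Take an instance of Problem 3. We may assume $0\le b_I\le|I|$ for all its equations.

Use two resources, the types

$$H=(1,0),\qquad F=(2,1),\qquad K=(3,1),\qquad E=(0,1),$$

and the circuit $\rho=K-H-F$. The layout has three parts.

1. Create the variables in their order. An untied variable gets a slot with relation $-\rho$. A tied pair gets one slot with relation $2H+E-F$. The slots of tied pairs share a single open $E$-job. A closed $H$-job with $\beta_j=0$ starts in every creation slot.
2. Perform a round with all variables assigned to $F$. The $H$-job of a tied pair is resumed in two consecutive slots, one for each of its variables, and each of these slots starts its own $F$-carrier. The equation of this job is $2z_s=z_t+z_{t+1}$, where $s$ is its creation slot.
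3. Perform one checking round for each interval $I$, and declare the last $H$-carriers open. The order of the list never changes, so every interval is consecutive in it.

Condition (L1) is clear. To verify (L2), first let the range of the $E$-job end at its last marked slot. Lemma 3 then applies with the following vectors.

| Resumed types | Vector $g$ | Types on which $g$ is positive |
|---|---|---|
| $E$ | $(1,-1)$ | $H,F,K$ |
| $H$ | $(-1,4)$ | $F,K,E$ |
| $H$ and $K$ | $(-1,3)$ | $F,E$ |
| $F$ | $(2,-5)$ | $H,K$ |

The last vector is used only after creation, when $E$ is no longer pending.

Now add $(0,\omega)$ to all prices after the creation slots. The $H$-jobs are unaffected. For an $F$-job or $K$-job that starts after creation, the prices on its whole range shift equally. An $F$-job or $K$-job that starts during creation marks only that slot, so its inequalities become stronger. For large $\omega$, condition (L2) also holds for the $E$-job on its full range. Thus the layout is valid.

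Every relation has a coefficient $\pm1$. By Lemma 2, the reflected instance has a schedule exactly when $Z$ contains a 0–1 point. For such a point, $2z_s=z_t+z_{t+1}$ forces $z_t=z_{t+1}$. Hence a schedule exists exactly when Problem 3 has a solution.

The capacities are $(3,1)$ and $(2,1)$. Raise the latter to $(3,1)$ by adding one $H$-task with a one-slot window. Then delete the $E$-job and the second resource. What remains is an instance on three parallel processors.

The deletion does not change feasibility. A slot holds at most one task of size 2 or 3, so every schedule on three processors respects the second resource. Since total demand equalled total capacity, the unused amount of that resource is exactly the number of $E$-tasks. Their window is the whole horizon, because the first slot belongs to a tied pair. They can therefore be put back. □

In the three-field notation, $Pm\,|\,\mathrm{fix}_j,r_j,p_j=1\,|\,L_{\max}$ and $Pm\,|\,\mathrm{size}_j,r_j,p_j=1\,|\,L_{\max}$ are thus strongly NP-hard for every $m\ge3$. Two parallel processors are covered by the polynomial algorithm of Baptiste and Schieber (2003).

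## 5. Conclusion

The resource-pair relaxation admits a greedy solution when only release times are present. With deadlines as well, it can represent any system of linear constraints, already with four demand vectors and capacities equal to 2. A nearly linear exact algorithm would give one for linear feasibility, and a strongly polynomial algorithm for arbitrary demands would give one for linear programming. Unless such algorithms are found, fast resource-pair bounds must give up exactness or use special structure, such as that of Theorem 1(i).

The results concern exact or high-accuracy solutions and do not exclude fast approximation with a fixed relative error. Two extensions of the classification remain to be studied: demand sets that do not contain the unit vectors, and the integer problem for general sets with proportional vectors, of which Theorem 4 settles one case.
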